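# GENERALIZED RESOLUTION IN THE LEAST NUMBER OF ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clause of degree β requires at least β of its literals to be true. Hooker proved that cancellation and circulant sums generate all prime implications of a consistent system of such clauses. We give a completeness theorem with an optimal bound on the number of parallel rounds. The circulant sum is replaced by a cyclic sum, which can raise the degree by more than one. In a system with $n$ variables, every implied clause of degree β with $\beta+d$ literals, $d\ge1$, is then dominated by a derived clause after $n-d-1+\rho$ rounds. Here ρ is the number of iterations of $b\mapsto b+\lceil b/d\rceil$ that lead from 1 to at least β. For every such $n$, $d$ and β there is a system on which no method based on Chvátal cuts, with arbitrary coefficients, saves even one round. For $n\ge6$, the worst-case number of rounds for all prime implications is within 3 of $73n/60$, whereas the original rules can need $2n-2$. We also determine the largest Chvátal rank that a clause can have for a rational polytope in the unit cube.

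**Keywords**

Resolution, cardinality constraints, prime implications, cutting planes, Chvátal rank.

## 0. Introduction

Quine [17] showed that one rule of inference, repeated often enough, uncovers the strongest clauses that follow from a propositional formula. Chvátal [2] found a similar principle in integer programming, where adding inequalities and rounding leads from a bounded linear relaxation to the convex hull of its integer points. He also supplied a measure of how remote a consequence is. Its *rank* is the number of rounds needed to reach it when all possible cuts are made in each round.

Hooker [9] brought these subjects together for clauses of the form "at least β of these literals are true". He singled out two kinds of Chvátal cut, cancellation and circulant resolvents, and proved that a consistent system closed under them contains all its prime implications ([9], theorem 3). He later extended completeness to arbitrary 0-1 inequalities [10]. His first theorem shows that one loses no clausal consequences by reasoning with clauses alone. It leaves open whether one loses speed, since general cuts might reach the same clauses sooner.

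The order of magnitude of the rank is now understood. Its maximum over polytopes in the $n$-dimensional unit cube is $\Theta(n^2)$, by work of Rothvoß and Sanità [18] and Del Pia [5]. For clauses it is linear in $n$, but the bounds do not meet. Eisenbrand and Schulz [6] proved that a valid inequality with integer coefficient vector $c$ has rank at most $n+\|c\|_1$, which is at most $2n$ for a clause. They also obtained a lower bound of $(1+\varepsilon)n$ for a small $\varepsilon>0$. (A larger lower bound, stated for polytopes in [16], is discussed in sect. 7.) A theorem of Benchetrit, Fiorini, Huynh and Weltge [1] gives the upper bound $n-d+\beta-1$ for a clause of degree β with $\beta+d$ literals, $d\ge1$. This too can be close to $2n$.

We will determine the worst case exactly and show that a form of generalized resolution attains it. Two rules that produce only clauses reach every implied clause within $n-d-1+\rho(d,\beta)$ rounds, where ρ is given by a simple recurrence (theorem 2). For all $d\ge1$, $\beta\ge1$ and $n\ge\beta+d$, this number is the Chvátal rank of the clause for a suitable system of ordinary clauses (theorem 3). Its maximum over all clauses is $73n/60+O(1)$ (theorem 4), while the rules of [9] can need $2n-2$ rounds (theorem 5). The bound $73n/60+O(1)$ can even be met with the smallest possible number of parents per inference (theorem 6).

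The cuts we use are of a familiar type. The main new step is lemma 5, which exhibits fractional points that withstand all Chvátal cuts for exactly as long as they withstand our rules. Our bounds concern rounds and not running time, since one round may contain exponentially many inferences.

## 1. Clauses and domination

Let $x_1,\dots,x_n$ be binary variables. A *literal* is one of the expressions $x_j$ and $1-x_j$. If $L$ is a set of literals on distinct variables, we write $v(L)$ for their sum. A *clause* is an inequality

$$v(L)\ge\beta, \tag{1}$$

where β is an integer with $1\le\beta\le|L|$. Its *degree* is β, its *length* is $|L|$, and its *slack* is $d=|L|-\beta$. Thus (1) allows at most $d$ of its literals to be false. An ordinary clause, or *1-clause*, has degree 1.

A system $S$ of clauses *implies* a clause $C$ if every binary solution of $S$ satisfies $C$. One clause *dominates* another if it implies it. A *prime implication* of $S$ is an implied clause that no other implied clause dominates. The following criterion is lemma 1 of [9] in our notation.

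**LEMMA 1**

The clause $v(L_1)\ge\beta_1$ dominates $v(L_2)\ge\beta_2$ if and only if $\beta_1-\beta_2\ge|L_1\setminus L_2|$. In that case every point of $[0,1]^n$ that satisfies the first clause satisfies the second.

*Proof*

On $[0,1]^n$ we have $v(L_2)\ge v(L_1)-|L_1\setminus L_2|$, which gives sufficiency and the last assertion. Suppose the condition fails. Make the literals of $L_1\setminus L_2$ true and those of $L_2\setminus L_1$ false. These requirements are compatible, because a variable occurring in both sets occurs with opposite signs. Make exactly $\min\{\beta_2-1,|L_1\cap L_2|\}$ of the common literals true. The first clause then holds and the second does not. □

In particular, two clauses that dominate each other are identical. We will call a clause *available* in $S$ if some member of $S$ dominates it. A prime implication that is available in $S$ must itself belong to $S$.

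## 2. Rounds of cutting planes

Let $P\subseteq[0,1]^n$ be a rational polytope. An inequality $cx\le\delta$, with $c$ and δ integral, is a *Chvátal cut* for $P$ if $cy<\delta+1$ for all $y\in P$. For instance, (1) is a Chvátal cut when $v(L)>\beta-1$ throughout $P$.

The points that satisfy all Chvátal cuts form the *closure* $P'$, which is a rational polytope contained in $P$ [19]. It contains every integer point of $P$, and $Q\subseteq P$ implies $Q'\subseteq P'$. Put $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$. The *rank* of an inequality for $P$ is the least $t$ such that it holds on $P^{(t)}$.

The *relaxation* $P(S)$ of a system $S$ consists of the points of $[0,1]^n$ that satisfy $S$. Consider any procedure that works in rounds, and in each round adds Chvátal cuts for the relaxation of the current system. By induction, everything it derives from $S$ in $t$ rounds holds on $P(S)^{(t)}$. The rank of a clause is therefore a lower bound on the number of rounds in which any such procedure can derive it, or a clause dominating it. This is so however many cuts are added, and however large their coefficients.

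## 3. Generalized resolution by cyclic summation

We need only a rudimentary form of cancellation. Let $L$ be a nonempty set of literals on distinct variables, none of which is $x_j$. If the 1-clauses

$$v(L)+x_j\ge1,\qquad v(L)+(1-x_j)\ge1 \tag{2}$$

are available in $S$, we call $v(L)\ge1$ a *simple resolvent* of $S$. As in [10], the parents need only be dominated by members of the system.

The second rule is best introduced by an example. Consider the clauses of degree 3 given by

$$
\begin{pmatrix}
1&1&1&1&1&0&0\\
0&1&1&1&1&1&0\\
0&0&1&1&1&1&1\\
1&0&0&1&1&1&1\\
1&1&0&0&1&1&1\\
1&1&1&0&0&1&1\\
1&1&1&1&0&0&1
\end{pmatrix}x\ \ge\
\begin{pmatrix}3\\3\\3\\3\\3\\3\\3\end{pmatrix}.
$$

Their sum is $5(x_1+\dots+x_7)\ge21$, and rounding gives $x_1+\dots+x_7\ge5$. The slack is still 2, but the degree has risen by two. A circulant resolvent in the sense of [9] raises the degree by only one.

In general, let $d\ge0$ and $1\le\gamma<\beta$ be integers with

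$$d(\beta-\gamma-1)<\gamma. \tag{3}$$

Arrange a set $L$ of $\beta+d$ literals, on distinct variables, around a circle. A *window* is a set of $\gamma+d$ consecutive literals. If $v(W)\ge\gamma$ is available in $S$ for every window $W$, we call $v(L)\ge\beta$ a *cyclic resolvent* of $S$. Sums of this kind are well known from the rank inequalities of webs and antiwebs [11,20].

**THEOREM 1**

Every simple or cyclic resolvent of $S$ is a Chvátal cut for $P(S)$, and is therefore implied by $S$.

*Proof*

Available clauses hold on $P(S)$ by lemma 1. The sum of the clauses (2) gives $v(L)\ge1/2$, which settles the first case.

In the second case there are $\beta+d$ windows, and each literal lies in $\gamma+d$ of them. Hence

$$(\gamma+d)\,v(L)\ge(\beta+d)\gamma$$

on $P(S)$. By (3),

$$(\beta+d)\gamma-(\gamma+d)(\beta-1)=\gamma-d(\beta-\gamma-1)>0,$$

so that $v(L)>\beta-1$ on $P(S)$. □

For $d\ge1$, condition (3) says that $\beta\le\gamma+\lceil\gamma/d\rceil$. We therefore define

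$$b_0=1,\qquad b_{t+1}=b_t+\lceil b_t/d\rceil,\qquad \rho(d,\beta)=\min\{t: b_t\ge\beta\}. \tag{4}$$

The same sequence occurs in the Josephus problem ([7], sect. 3.3; [15]). For $d=0$, condition (3) is no restriction, and we put $\rho(0,1)=0$ and $\rho(0,\beta)=1$ for $\beta\ge2$.

## 4. A generalized resolution algorithm

The following algorithm applies both rules in parallel.

*Step 0.* Remove from $S$ every clause dominated by another member of $S$.

*Step 1.* List all simple and cyclic resolvents of $S$ that are not available in $S$. If there are none, stop.

*Step 2.* Add the listed clauses to $S$, remove every clause dominated by another member, and return to step 1.

A *round* is one execution of steps 1 and 2. The binary solutions never change, and an available clause remains available. If the algorithm stops, we regard all later rounds as leaving $S$ unchanged.

As an example, start with all 1-clauses $x_i+x_j+x_k\ge1$ on three distinct variables out of 14. Here $d=2$, and the sequence (4) begins $1,2,3,5,8,12$. Successive rounds make available the clauses of slack 2 on any 4, 5, 7, 10 and 14 of the literals $x_j$. The fifth round thus yields $x_1+\dots+x_{14}\ge12$. We will see that four rounds of arbitrary Chvátal cuts are not enough, and that the rules of [9] need at least eleven.

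## 5. Proof of completeness

We first obtain the 1-clauses and then raise the degree. The first lemma is Quine's argument [17], as adapted in [9], with the rounds counted.

**LEMMA 2**

Let $\ell\le n$, and suppose that every 1-clause of length ℓ implied by $S$ is available in $S$. Then every implied 1-clause of length $k\le\ell$ is available after $\ell-k$ rounds. The supposition always holds for $\ell=n$.

*Proof*

We use downward induction on $k$, the case $k=\ell$ being given. An implied clause $v(L)\ge1$ of length $k<\ell$ omits some variable $x_j$. Both clauses (2) are implied, and so they are available after $\ell-k-1$ rounds. Their simple resolvent is available one round later.

A 1-clause of length $n$ is violated by exactly one binary point. If $S$ implies the clause, some member of $S$ excludes that point and therefore dominates the clause. □

**LEMMA 3**

Let $v(L)\ge\beta$ have slack $d$. Suppose that after τ rounds $v(K)\ge1$ is available for every $K\subseteq L$ with $|K|=d+1$. Then $v(L)\ge\beta$ is available after $\tau+\rho(d,\beta)$ rounds.

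*Proof*

There is nothing to prove if $\beta=1$. If $d=0$ and $\beta\ge2$, the clause is a cyclic resolvent with $\gamma=1$.

Let $d\ge1$. We claim that after $\tau+t$ rounds the clause

$$v(K)\ge|K|-d \tag{5}$$

is available for every $K\subseteq L$ with $1\le|K|-d\le b_t$. This is the hypothesis when $t=0$. Assume it for $t$, and let $b_t<|K|-d\le b_{t+1}$. Arrange $K$ around a circle in any order. For each window $W$ of $b_t+d$ literals, $v(W)\ge b_t$ is available after $\tau+t$ rounds. Condition (3) holds for the degrees $b_t$ and $|K|-d$, by (4). Hence (5) is a cyclic resolvent and is available after one more round.

The lemma follows on taking $K=L$ and $t=\rho(d,\beta)$. □

**THEOREM 2**

Let $S$ be a system of clauses in $n$ variables, and let $C$ be an implied clause of degree β and slack $d$. Then $C$ is available after

$$n-d-1+\rho(d,\beta) \tag{6}$$

rounds. If $C$ is a prime implication, it belongs to the system at that time.

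*Proof*

Any $d+1$ literals of $C$ form a 1-clause that $C$ dominates, and that $S$ therefore implies. By lemma 2 these clauses are available after $n-d-1$ rounds. Now apply lemma 3. □

## 6. Proof of optimality

To bound the rank from below, we follow Chvátal, Cook and Hartmann [3] in tracking fractional points through successive closures. Let $H_i$ be the set of points with exactly $i$ coordinates in $\{0,1\}$ and all other coordinates equal to $1/2$. The next lemma is theirs ([3], lemma 7.2), and we include its short proof.

**LEMMA 4**

If $1\le i\le n$ and $H_i\subseteq P$, then $H_{i-1}\subseteq P'$.

*Proof*

Let $y\in H_{i-1}$, and let $cx\le\delta$ be a Chvátal cut for $P$. The point $y$ is the midpoint of two points of $H_i$, so $cy<\delta+1$. If $cy$ is an integer, we are done. Otherwise $cy+1/2$ is an integer, and there is a $j$ with $y_j=1/2$ and $c_j\ne0$. Changing $y_j$ to 0 or 1, according to the sign of $c_j$, gives $z\in H_i$ with $cy+1/2\le cz<\delta+1$. Hence $cy+1/2\le\delta$. □

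This lemma is of no further use once the center of the cube has been cut off. One can continue with points whose coordinates are all equal, as is done for stable sets in [3]. To match (4) exactly, we use points with two coordinate values, one twice the other.

Fix $d$ with $1\le d\le n$. Every integer $b\ge1$ can be written uniquely as

$$b=qd-a,\qquad q=\lceil b/d\rceil,\qquad 0\le a<d. \tag{7}$$

Let $Y(b)$ be the set of points with $a$ coordinates equal to $2/(q+1)$ and the other $n-a$ equal to $1/(q+1)$. These points lie in the unit cube, and $Y(1)\subseteq H_{d-1}$. For $d=2$, the sets belonging to $b=1,2,3,5,8$ consist of the permutations of

$$(1,\tfrac12,\dots,\tfrac12),\quad(\tfrac12,\dots,\tfrac12),\quad(\tfrac23,\tfrac13,\dots,\tfrac13),\quad(\tfrac12,\tfrac14,\dots,\tfrac14),\quad(\tfrac15,\dots,\tfrac15),$$

respectively.

**LEMMA 5**

Suppose that $P$ contains $Y(b)$ and every binary point with at most $d$ ones. Then $P'$ contains $Y(b')$, where $b'=b+\lceil b/d\rceil$.

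*Proof*

Write $b=qd-a$ and $b'=q'd-a'$ as in (7), so that $b'=b+q$ and $q'\ge q$. Let $cx\le\delta$ be a Chvátal cut for $P$. We must show that it holds on $Y(b')$. The sets $Y(b)$ and $Y(b')$ are invariant under permutations of the coordinates, as is the set of binary points with at most $d$ ones. We may therefore assume $c_1\ge\dots\ge c_n$.

If $c_d\le0$, the maximum of $cx$ over the cube is attained at a binary point with fewer than $d$ ones. This is an integer point of $P$, so it satisfies the cut. The cut then holds on the whole cube.

Suppose, then, that $c_d\ge1$. Put

$$s=\sum_{j=1}^n c_j,\qquad u_i=\sum_{j=1}^i(c_j-1),\qquad w=\delta-d.$$

The binary point with ones in exactly the first $d$ positions satisfies the cut, so $d+u_d\le\delta$. Thus

$$0=u_0\le u_1\le\dots\le u_d\le w. \tag{8}$$

The maximum of $cx$ over $Y(b)$ is $(s+a+u_a)/(q+1)$, and it is less than $\delta+1$. Since the numerator is an integer,

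$$s+a+u_a\le(q+1)\delta+q.$$

Substituting $a=qd-b$ and $\delta=d+w$, we obtain

$$s+u_a\le d+b'+(q+1)w. \tag{9}$$

Likewise, the maximum of $cx$ over $Y(b')$ is $(s+a'+u_{a'})/(q'+1)$. Since $a'=q'd-b'$, it is at most δ if and only if

$$s+u_{a'}\le d+b'+(q'+1)w. \tag{10}$$

If $q'=q$, then $a'=a-q<a$. Hence $u_{a'}\le u_a$ by (8), and (9) implies (10). If $q'>q$, then (8) gives $u_{a'}-u_a\le w\le(q'-q)w$, and again (9) implies (10). □

Complementing or renumbering variables does not affect ranks. A clause of degree β and slack $d$ can therefore be taken in the form

$$x_1+\dots+x_m\le d,\qquad m=\beta+d\le n. \tag{11}$$

**LEMMA 6**

Let $d\ge1$ and $d-1\le i\le n-1$. If $P$ contains $H_i$ and every binary point with at most $d$ ones, then the rank of (11) for $P$ is at least $i-d+1+\rho(d,\beta)$.

*Proof*

First let $\beta\ge2$. By lemma 4, $P^{(i-d+1)}$ contains $H_{d-1}$ and hence $Y(b_0)$. Every closure retains the binary points of $P$, so lemma 5 gives

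$$Y(b_t)\subseteq P^{(i-d+1+t)}\qquad\text{for all }t\ge0.$$

Take $t=\rho(d,\beta)-1$, so that $b_t<\beta$, and write $b_t=qd-a$ as in (7). Let $y\in Y(b_t)$ have its $a$ larger coordinates first. Then

$$y_1+\dots+y_m=\frac{m+a}{q+1}=d+\frac{\beta-b_t}{q+1}>d.$$

Thus (11) fails on $P^{(i-d+\rho(d,\beta))}$, as required.

Now let $\beta=1$, so that $\rho(d,\beta)=0$ and $m=d+1$. The claim is trivial if $i=d-1$. Otherwise $P^{(i-d)}$ contains $H_d$. It therefore contains the point consisting of $d$ ones followed by halves, which violates (11). □

We can now describe the hardest systems. For a clause $C$ of slack $d\ge0$ and an integer ℓ with $d+1\le\ell\le n$, let $S(C,\ell)$ consist of all 1-clauses of length ℓ that $C$ dominates.

This system has the same binary solutions as $C$. Indeed, a binary point that violates $C$ falsifies $d+1$ of its literals. Adding $\ell-d-1$ literals on other variables, all false at the point, gives a member of $S(C,\ell)$ that the point violates. It follows that $S(C,\ell)$ is consistent and has $C$ as a prime implication.

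**THEOREM 3**

Let $C$ be a clause of degree β and slack $d\ge1$, and let $d+1\le\ell\le n$. The rank of $C$ for the relaxation of $S(C,\ell)$ is exactly

$$\ell-d-1+\rho(d,\beta), \tag{12}$$

and the algorithm of sect. 4 derives $C$ in that many rounds. In particular, for no $d\ge1$, $\beta\ge1$ and $n\ge\beta+d$ can a procedure based on Chvátal cuts improve on the bound (6).

*Proof*

The system satisfies the hypothesis of lemma 2. By lemmas 2 and 3, the algorithm derives $C$ within (12) rounds. By theorem 1, the rank is at most (12).

For the reverse inequality, write $C$ as (11). The relaxation contains every binary point with at most $d$ ones. It also contains $H_{\ell-2}$, since at such a point any clause of length ℓ has at least two literals of value $1/2$. Lemma 6 with $i=\ell-2$ shows that the rank is at least (12). The last assertion is the case $\ell=n$. □

When $\ell=d+1$, theorem 3 says that the clique inequality of the complete $(d+1)$-uniform hypergraph on $m$ vertices has rank $\rho(d,m-d)$ relative to the edge inequalities. For $d=1$ this is the known value $\lceil\log_2(m-1)\rceil$ for cliques in graphs (see [3,8]).

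Starting from an arbitrary polytope costs exactly one more round in the worst case.

**COROLLARY 1**

Let $C$ be a clause of degree β and slack $d$. Consider the rational polytopes $P\subseteq[0,1]^n$ whose binary points satisfy $C$. If $d\ge1$, the largest rank of $C$ for such a polytope is exactly $n-d+\rho(d,\beta)$. If $d=0$, it is at most $n$.

*Proof*

For each binary point outside $P$, take the 1-clause of length $n$ that excludes it, and let $S$ be the resulting system. The left-hand side of such a clause vanishes at no other point of the cube, so the clause is a Chvátal cut for $P$. Hence $P'\subseteq P(S)$. Since $S$ implies $C$, theorems 1 and 2 give the upper bound for $d\ge1$. If $d=0$, then $C$ is a sum of implied clauses of length 1, each of rank at most $1+(n-1)$.

For the lower bound, write $C$ as (11), and let $P$ be the convex hull of $H_{n-1}$ and the binary solutions of $C$. It contains no other binary point, because binary points are vertices of the cube. Apply lemma 6 with $i=n-1$. □

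## 7. The number of rounds

The worst case over all clauses of positive slack is

$$T(n)=\max_{1\le d\le n-1}\{\,n-d-1+\rho(d,n-d)\,\}. \tag{13}$$

To evaluate it, note that the sequence (4) takes about $d$ steps of size 1, then about $d/2$ steps of size 2, and so on. This suggests comparing ρ with

$$h(z)=\int_0^z\frac{\mathrm{d}r}{\lceil r\rceil},$$

the concave piecewise linear function that interpolates the harmonic numbers.

**LEMMA 7**

Let $d\ge1$, $\beta\ge2$ and $z=(\beta-1)/d$. Then

$$d\,h(z)\le\rho(d,\beta)\le d\,h(z)+1+\ln\lceil z\rceil.$$

*Proof*

Write $\rho=\rho(d,\beta)$, $z_t=(b_t-1)/d$ and $q_t=\lceil b_t/d\rceil=\lfloor z_t\rfloor+1$. The interval $(z_t,z_{t+1}]$ has length $q_t/d$, and $q_t\le\lceil r\rceil\le q_{t+1}$ for every $r$ in it. Therefore

$$1\ \ge\ d\,[h(z_{t+1})-h(z_t)]\ \ge\ \frac{q_t}{q_{t+1}}\ \ge\ 1-\ln\frac{q_{t+1}}{q_t}. \tag{14}$$

We have $z_0=0$ and $q_0=1$. Summing the upper estimate in (14) over $0\le t<\rho$ gives $\rho\ge d\,h(z_\rho)\ge d\,h(z)$. Summing the lower estimate over $0\le t<\rho-1$ gives

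$$d\,h(z_{\rho-1})\ge\rho-1-\ln q_{\rho-1}.$$

Since $b_{\rho-1}\le\beta-1$, we have $z_{\rho-1}\le z$ and $q_{\rho-1}\le\lceil z\rceil$, and the lemma follows. □

**THEOREM 4**

Let $n\ge6$. The algorithm of sect. 4 generates all prime implications of any system of clauses in $n$ variables within $T(n)$ rounds. Some consistent system of 1-clauses in $n$ variables has a prime implication of rank $T(n)$. Moreover,

$$\left|T(n)-\tfrac{73}{60}\,n\right|<3.$$

*Proof*

The function $\rho(d,\beta)$ is nondecreasing in β, so (6) is at most $T(n)$ when $d\ge1$. When $d=0$ it is at most $n$, and the term $d=1$ of (13) is $n-2+\lceil\log_2(n-1)\rceil\ge n$. The first two assertions now follow from theorems 2 and 3.

The term $d=n-1$ of (13) is zero. For any other term put $z=(n-d-1)/d$, so that $d(z+1)=n-1$. By lemma 7 the term equals

$$n-1+d\,[h(z)-1]+\eta,\qquad\text{where }0\le\eta\le1+\ln(z+1). \tag{15}$$

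Now $h(4)-1=\frac12+\frac13+\frac14=\frac{13}{12}$. If $d=\lfloor(n-1)/5\rfloor$, then $d\ge1$, $z\ge4$ and $d\ge(n-5)/5$. Hence

$$T(n)\ge n-1+\tfrac{13}{60}(n-5)=\tfrac{73}{60}n-\tfrac{25}{12}.$$

In the other direction, $h$ has slope $1/4$ just left of 4 and slope $1/5$ just right of it. Since $\frac14>\frac{13}{60}=\frac15+\frac1{60}$, concavity gives

$$h(z)-1\le\tfrac{13}{60}(z+1)-\tfrac1{60}\max\{z-4,0\}.$$

As $d\max\{z-4,0\}\ge z-4$, the quantity (15) is at most

$$\tfrac{73}{60}(n-1)+1+\ln(z+1)-\tfrac{z+1}{60}+\tfrac1{12}.$$

The maximum of $\ln r-r/60$ over $r>0$ is $\ln60-1$. Therefore

$$T(n)\le\tfrac{73}{60}(n-1)+\ln60+\tfrac1{12}<\tfrac{73}{60}n+3.\qquad\square$$

Up to an additive constant, then, the hardest clause asserts that at least four fifths of the variables are true. Since $T(n)\ge n$, corollary 1 also gives the following.

**COROLLARY 2**

For $n\ge6$, the largest rank of a clause for a rational polytope in $[0,1]^n$ whose binary points satisfy it is exactly $T(n)+1$.

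Pokutta and Stauffer [16] state a lower bound of $(1+1/e)n-1$ on the largest rank of a polytope in the cube. For large $n$ that bound also follows from [18]. However, $1+1/e>73/60$. Corollary 2 thus shows that for large $n$ it cannot be attained by a polytope whose integer hull is described by clauses and bounds. This includes every polytope whose integer hull is given by (11) and $0\le x\le1$.

It remains to compare our rules with the original ones. We need only the following properties of the definitions in [9], sects. 5 and 6.

(a) A cancellation resolvent is formed from two available clauses of the same degree γ, between which $s\ge1$ variables change sign. It has degree $\gamma-\lfloor s/2\rfloor$ and contains all their literals on the remaining variables.

(b) A circulant resolvent of degree $\gamma+1$ requires an available clause of degree γ whose literals form a proper subset of its own.

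**THEOREM 5**

Let $C$ have degree β and slack $d\ge0$, and let $d+1\le\ell\le n$. Cancellation and circulant resolution need at least $\ell-d-1+(\beta-1)$ parallel rounds to derive $C$ from $S(C,\ell)$. For $\ell=\beta=n$ this is $2n-2$.

*Proof*

Define the *excess* of a clause as twice its degree minus its length. A clause has no greater excess than one that dominates it. For if $k=|L_1\setminus L_2|$ in lemma 1, then $\beta_2\le\beta_1-k$ and $|L_2|\ge|L_1|-k$.

In (a), let one of the two clauses have length $m$. The resolvent has length at least $m-s$, and so its excess is at most

$$2\gamma-2\lfloor s/2\rfloor-m+s\le(2\gamma-m)+1.$$

In (b), let the available clause have length $m$. The resolvent has excess at most $2(\gamma+1)-(m+1)=(2\gamma-m)+1$.

The largest excess in the system thus grows by at most one per round. It starts at $2-\ell$, and $C$ has excess $\beta-d$. □

Cyclic summation therefore replaces the term $\beta-1$ by $\rho(d,\beta)$. Since $b_{d+1}=d+3$, this is a strict gain whenever $d\ge1$ and $\beta\ge d+3$. For fixed $d\ge1$, lemma 7 shows that the term becomes logarithmic in β.

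## 8. The number of parents

A cyclic resolvent has as many parents as it has literals. We now show that far fewer are needed when the slack is small.

Let $C$ be the clause $v(L)\ge\beta$, with $\beta\ge2$ and slack $d$. Partition $L$ into $d+2$ nonempty blocks. We call $C$ a *block resolvent* of $S$ if

$$v(L\setminus B)\ge\beta-|B| \tag{16}$$

is available for each block $B$. Each inequality (16) is a clause of slack $d$, because $L\setminus B$ has at least $d+1$ literals. For $d=1$ this is the familiar derivation of a clique inequality from three smaller ones (compare [4]).

Adding the clauses (16) gives

$$(d+1)\,v(L)\ge(d+2)\beta-(\beta+d)=(d+1)\beta-d.$$

Thus $v(L)>\beta-1$ on $P(S)$, and a block resolvent is a Chvátal cut.

**THEOREM 6**

(a) With block resolvents in place of cyclic resolvents, every implied clause of degree β and slack $d$ is available after $n-d-1+\rho(d+1,\beta)$ rounds. For $n\ge6$, all prime implications are generated within $T(n+1)<73n/60+5$ rounds.

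(b) Let $d\ge0$ and $n\ge d+2$. Some consistent system in $n$ variables has a prime implication of slack $d$ that cannot be derived by any sequence of sound inferences from clauses to clauses, each having at most $d+1$ parents.

*Proof*

(a) We repeat the induction in lemma 3. Suppose that (5) is available for all subsets of $L$ for which its degree lies between 1 and γ. Let $K\subseteq L$ have $|K|=\gamma+d+g$, where $1\le g\le\lceil\gamma/(d+1)\rceil$. Then $(d+1)g\le\gamma+d$, so that $(d+2)g\le|K|$. Hence $K$ can be partitioned into $d+2$ blocks of at least $g$ literals each. The corresponding parents have degree at most γ, and so (5) is a block resolvent.

The attainable degree therefore follows (4) with $d+1$ in place of $d$. Together with lemma 2, this gives the first bound. Since $\beta\le n-d$, that bound is at most the term with index $d+1$ in the maximum defining $T(n+1)$. Theorem 4 completes the proof.

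(b) Let $L=\{x_1,\dots,x_n\}$ and $\beta=n-d\ge2$. Let $C$ be $v(L)\ge\beta$, and let $S$ consist of the clauses

$$C_j:\quad v(L\setminus\{x_j\})\ge\beta-1,\qquad j=1,\dots,n.$$

The clause $C$ dominates each $C_j$ and is a cyclic resolvent of $S$. It is therefore equivalent to $S$ and is a prime implication.

Any other implied clause $v(K)\ge\gamma$ is dominated by some $C_j$. To see this, note that $\beta-\gamma\ge|L\setminus K|$ by lemma 1. If some $x_j$ lies in $L\setminus K$, then lemma 1 shows that $C_j$ dominates the clause. Otherwise $K=L$ and $\gamma\le\beta-1$, and every $C_j$ dominates it.

Now consider the first inference that yields $C$, and suppose it has at most $d+1$ parents. These are implied clauses other than $C$. There is then a set $J$ of exactly $d+1$ indices such that each parent is dominated by some $C_j$ with $j\in J$. The point with zeros on $J$ and ones elsewhere satisfies all these $C_j$, and hence all the parents. It violates $C$, so the inference is not sound. □

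The systems $S(C,n)$ that attain the bound of theorem 4 have exponentially many clauses. We have not determined the worst-case number of rounds for systems whose size is polynomial in $n$. Nor does our lower bound apply to methods that go beyond Chvátal cuts, such as those of [12,13,14].
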